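# Chasing Optimal Faces: The Competitive Ratio of Priced Motion in Adversarial MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

As the losses of a Markov decision process change, its optimal policies trace a path of faces of the occupancy polytope. A learner that follows this path must choose a point of each face before it sees the next one. We determine how much farther it must travel than the shortest path chosen in hindsight. With horizon $H$ and $A$ actions, the optimal competitive ratio is $\Theta(H^2\log A)$. One value backup per round attains this ratio for any number of states, and $H^3A$ states suffice for the lower bound. General convex-body chasing guarantees only a ratio linear in the dimension of the polytope. The second factor of $H$ accumulates slowly: over $T\ge(AH)^5$ rounds, the optimal ratio is $H\min\{H,\log T\}$ up to factors polylogarithmic in $AH$. The same results hold when suboptimal play is allowed at its price. We also obtain a learner that stays on the previous optimal face and pays dynamic regret $O(H\log(AH))$ per unit of shortest path length. No learner can guarantee less than order $H\log A$.

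## 1 Introduction

Consider a delivery service that revises its dispatch policy every night. The day's costs may rule out a few routes while leaving many policies tied for best. Revisions are disruptive, because one changed decision redirects all the traffic that follows it. In hindsight, a single policy may have been optimal all month. An operator who breaks ties poorly may still have rerouted the fleet every night.

Hidajat (2026) gives a geometry for this situation. Each loss exposes a face of the occupancy polytope. For a learner that plays on the previous optimal face, dynamic regret is the sum of a face-crossing price and a within-face selection error. That paper shows that the price does not determine the selection error, and it bounds the error using a prediction of the next loss. This leaves open what selection costs when nothing is known about the next loss.

We measure this cost against the *face length*, the length of the shortest path that visits the optimal faces in order. Face length vanishes while the losses remain in one normal cone, however far they travel. If every face is a vertex, there is only one path to follow. Any gap between online and offline motion therefore comes from selection.

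This gap can be bounded independently of the number of states. Its worst case has three factors. Choosing among actions costs $\log A$. One factor of $H$ arises because an offline policy can coordinate many changes so that their downstream effects cancel, while an online policy can be forced to make them separately. A second factor of $H$ arises because this disadvantage can be nested at order $H$ different time scales.

**Contributions.**

1. We prove that the competitive ratio of chasing optimal faces is $\Theta(H^2\log A)$ (Theorem 1). The upper bound uses one backup per round (Theorem 2). The lower bound holds for randomized algorithms on MDPs of polynomial size (Theorem 4).
2. We determine the ratio over $T$ rounds up to logarithmic factors in $AH$. It grows with $\log T$ until it saturates (Theorems 1 and 3).
3. We bound the face-crossing price and the selection error together by $O(H\log(AH))$ per unit of face length, apart from an initial cost (Theorem 3). This factor is optimal up to replacing $\log(AH)$ by $\log A$ (Theorem 4).

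## 2 Related work

**Dynamic regret and optimal faces.** Running an online learner at every state goes back to Even-Dar et al. (2009). Zhao et al. (2022) prove dynamic-regret bounds for online MDPs that scale with the square root of the number of episodes times the comparator's path length. Our regret bound has no dependence on the number of episodes, but it multiplies the comparator's own suboptimality by a constant. Bounds linear in the path length of minimizers are known in online convex optimization (Yang et al., 2016). Our learner competes with the best choice of minimizers, and our main results control its movement.

**Chasing convex sets.** Convex bodies and functions can be chased with ratio $O(d)$ in any normed space of dimension $d$ (Sellke, 2020; see also Argue et al., 2021). For an MDP with $S$ states, this gives $O(SAH)$, the best earlier bound we know for our problem. Christianson (2026) shows that linear dependence on dimension is necessary for general convex requests in every norm. Bhattacharya et al. (2023) obtain logarithmic ratios for packing and covering constraints by allowing small violations. Our algorithms satisfy the flow constraints and the requested faces exactly.

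**Metrical task systems.** Our objective is that of a metrical task system (Borodin et al., 1992). Composing local algorithms is a standard technique on trees (Blum and Burch, 2000; Fiat and Mendel, 2003; Bubeck et al., 2021; Coester and Lee, 2019). The closest algorithmic work is Ebrahimnejad and Lee (2022), who use conditional entropy on acyclic graphs with geometrically decreasing lengths. Theorem 2 adapts this approach to stochastic transitions. Its local rule is the known shifted-entropy update (Buchbinder et al., 2014; Bubeck et al., 2021). Theorem 3 combines soft Bellman backups (see Neu et al., 2017) with loss-dependent sharing (Herbster and Warmuth, 1998), and controls their movement through a martingale inequality.

Our lower bound draws on three earlier ideas. Hadamard vectors give lower bounds for chasing in $\ell_1$ (Bubeck et al., 2020). Random fluctuations amplify competitive ratios recursively (Karloff et al., 1994; Bartal et al., 2006). Such recursions can be organized by charging an algorithm for abandoning a subproblem (Bubeck et al., 2023). We realize these effects with faces of one occupancy polytope, and reuse states so that a recursion of depth $\Theta(H)$ has polynomial size.

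## 3 Occupancy geometry and face length

### 3.1 The occupancy polytope

Fix an episodic MDP with horizon $H$, finitely many states, $A\ge2$ actions, initial law $\rho$, and known kernels $P_h$. Its occupancy polytope $\mathcal Q$ consists of the nonnegative vectors satisfying

$$
\sum_a q_1(s,a)=\rho(s),\qquad 
\sum_a q_{h+1}(s,a)=\sum_{s',a'}q_h(s',a')P_h(s\mid s',a').
$$

The occupancy $q^\pi$ of any policy, including a history-dependent one, lies in $\mathcal Q$. Every point of $\mathcal Q$ is the occupancy of a Markov policy. We write $P_hW(s,a)=\sum_{s'}P_h(s'\mid s,a)W(s')$, and all norms are $\ell_1$ norms over triples $(h,s,a)$. If $\mathbb P^\pi$ is the trajectory law of $\pi$, then

$$
\|q^\pi-q^{\pi'}\|\le 2H\,\mathrm{TV}(\mathbb P^\pi,\mathbb P^{\pi'}). \tag{1}
$$

Losses $\ell_1,\ldots,\ell_T$ have entries in $[0,1]$. They are chosen obliviously and revealed in full, one per round. The price of an occupancy and the optimal face are

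$$
g_t(q)=\langle q,\ell_t\rangle-\min_{q'\in\mathcal Q}\langle q',\ell_t\rangle,
\qquad F_t=\{q\in\mathcal Q:g_t(q)=0\}.
$$

Let $\mathrm{Adv}_{t,h}(s,a)=Q^*_{t,h}(s,a)-V^*_{t,h}(s)\ge0$ be the optimal advantage under $\ell_t$. The performance-difference identity states that $g_t(q)=\langle q,\mathrm{Adv}_t\rangle$ for every $q\in\mathcal Q$ (Kakade and Langford, 2002).

### 3.2 The cost of following a path of faces

**Definition 1 (Face length and priced motion).** For a sequence $u_1,\ldots,u_T\in\mathcal Q$ and a weight $\lambda\in[1,\infty]$, let

$$
\operatorname{len}(u)=\sum_{t=2}^T\|u_t-u_{t-1}\|,
\qquad
\operatorname{Cost}_\lambda(u)=\lambda\sum_{t=1}^Tg_t(u_t)+\operatorname{len}(u),
$$

with $\infty\cdot0=0$. Write $\operatorname{OPT}_\lambda$ for the minimum cost. The *face length* is

$$
\Lambda=\operatorname{OPT}_\infty=\min\{\operatorname{len}(u):u_t\in F_t\text{ for every }t\}.
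$$

A *tracker* chooses $x_t\in\mathcal Q$ after seeing $\ell_1,\ldots,\ell_t$, starting from some $x_0$. It defines a learner that plays $x_{t-1}$ in episode $t$, with dynamic regret $\operatorname{DReg}_T=\sum_tg_t(x_{t-1})$. When $\lambda=\infty$, the trackers of finite cost give exactly the previous-face learners of Hidajat (2026).

That paper's face-crossing price is $\Gamma_t^{\rm cross}=\min_{u\in F_{t-1}}g_t(u)$. For any $u_{t-1}\in F_{t-1}$ and $u_t\in F_t$, it is at most $\langle u_{t-1}-u_t,\ell_t\rangle$. Hence $\sum_{t\ge2}\Gamma_t^{\rm cross}\le\Lambda$.

Let $R_\lambda(H,A,T)$ be the infimum of the numbers $R$ for which every MDP with these parameters has a possibly randomized tracker satisfying

$$
\mathbb E\operatorname{Cost}_\lambda(x)\le R\,(\operatorname{OPT}_\lambda+H)
$$

on all sequences of length $T$. The additive $H$ accounts for the initial position, since $\mathcal Q$ has diameter at most $2H$. For $T=\infty$, the guarantee must hold for all lengths.

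**Theorem 1 (Competitive ratio of optimal faces).** There are absolute constants $c,C>0$ such that, for all $H\ge4$, $A\ge2$, $\lambda\in[1,\infty]$ and $(AH)^5\le T\le\infty$,

$$
c\,H\ln A\,\min\Big\{H,\frac{\ln T}{\ln(AH)}\Big\}
\le R_\lambda(H,A,T)\le
C\,H\min\{H\ln A,\ \ln(AH)\ln T\}.
$$

In particular, $R_\lambda(H,A,\infty)=\Theta(H^2\ln A)$. The upper bounds are attained by deterministic trackers. The lower bound holds on time-homogeneous MDPs with at most $H^3A$ states.

Sections 4 and 5 give the upper bounds. Section 6 gives the lower bound and completes the proof.

## 4 Tracking with a single backup

Both trackers use the cost $c_t=\lambda\,\mathrm{Adv}_t$. Thus $\langle q,c_t\rangle=\lambda g_t(q)$. Entries may be infinite, but every state has an action of cost zero at every layer.

### 4.1 From local potentials to path length

**Lemma 1 (Telescoping along a comparator).** Let $\beta\ge1$. Suppose finite values $W_{t,h}(s)$, with $W_{t,H+1}=0$, and potentials $\phi_{t,h}(s,a)\in[0,\Phi]$ satisfy

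$$
W_{t,h}(s)\le\beta\big[c_{t,h}(s,a)+P_hW_{t,h+1}(s,a)+\phi_{t-1,h}(s,a)-\phi_{t,h}(s,a)\big]
$$

for all $t,h,s,a$. Then every sequence $u$ in $\mathcal Q$ satisfies

$$
\sum_t\mathbb E_\rho W_{t,1}\le\beta^H\Big[\sum_t\langle u_t,c_t\rangle+\Phi\,(\operatorname{len}(u)+H)\Big].
$$

*Proof.* Multiply by $\beta^{h-1}u_{t,h}(s,a)$ and sum over $(h,s,a)$. The flow constraints cancel all value terms except the first, leaving

$$
\mathbb E_\rho W_{t,1}\le\beta^H\langle u_t,c_t\rangle+\sum_h\beta^h\langle u_{t,h},\phi_{t-1,h}-\phi_{t,h}\rangle .
$$

Sum over $t$ by parts. The initial potential contributes at most $\beta^H\Phi H$, and the final one contributes at most zero. Each change of comparator contributes at most $\beta^H\Phi\|u_t-u_{t-1}\|$. ∎

### 4.2 The rule at one state

Set $\eta=1/(4H^2)$ and $Y=\eta^{-1}\ln(A+1)$, and define

$$
f(y)=(1+1/A)e^{-\eta y}-1/A\qquad(y\le Y).
$$

This function is decreasing, with $f(0)=1$ and $f(Y)=0$. The rule stores $y\in[0,Y]^A$ such that $p_a=f(y_a)$ is a probability vector, initially uniform. Given $Q\in[0,\infty]^A$ with some finite entry, it sets

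$$
y'_a=\min\{Y,\ y_a+Q_a-\theta\},\qquad p'_a=f(y'_a),
$$

where $\theta\ge0$ makes $\sum_ap'_a=1$. Such a $\theta$ exists because the sum is continuous in $\theta$, is at most one at zero, and is unbounded. Since $0\le p'_a\le1$, we again have $y'\in[0,Y]^A$.

**Lemma 2 (Local guarantee).** Let $\beta=1+1/H$. There are functions $\phi_a$ of the stored vector, with values in $[0,2Y]$, such that for every action $a$,

$$
\langle p',Q\rangle+2H\,\mathrm{TV}(p',p)\le\beta\,[Q_a+\phi_a(y)-\phi_a(y')].
$$

*Proof.* Let $\Psi(y)=\sum_a\int_{y_a}^Yf$. It lies in $[0,Y]$, since each integral is at most $Yp_a$. Whenever $p'_a>0$, we have $Q_a=\theta+y'_a-y_a$. As $f$ is decreasing,

$$
\langle p',Q\rangle=\theta+\sum_af(y'_a)(y'_a-y_a)\le\theta+\Psi(y)-\Psi(y').
$$

Next, $y'_a\ge y_a-\theta$ gives $p_a+1/A\ge e^{-\eta\theta}(p'_a+1/A)$. Thus $p'_a-p_a\le\eta\theta(p'_a+1/A)$. Summing positive parts gives $2H\,\mathrm{TV}(p',p)\le4H\eta\theta=\theta/H$.

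Finally, $\theta\le Q_a+y_a-y'_a$ for every $a$. The claim follows with $\phi_a(y)=y_a+\Psi(y)/\beta$. ∎

### 4.3 The motion tracker

The *motion tracker* keeps one copy of this rule at each $(h,s)$. In round $t$, it works backward from $W_{t,H+1}=0$. It gives the rule the vector $Q=c_{t,h}(s,\cdot)+P_hW_{t,h+1}(s,\cdot)$ and sets

$$
\pi_{t,h}(\cdot\mid s)=p',\qquad W_{t,h}(s)=\langle p',Q\rangle+2H\,\mathrm{TV}(p',p).
$$

It then outputs $x_t=q^{\pi_t}$. Earlier decisions thus see the cost of later movement.

**Theorem 2 (Motion independent of states and rounds).** For every sequence $u$ in $\mathcal Q$, the motion tracker satisfies

$$
\operatorname{Cost}_\lambda(x)\le e\,\lambda\sum_tg_t(u_t)+22H^2\ln(A+1)\,(\operatorname{len}(u)+H).
$$

*Proof.* Each state has a zero-cost action, so Lemma 2 and backward induction show that all values $W$ are finite. Write $x_{t,h}(s)=\sum_ax_{t,h}(s,a)$. Unrolling the backup gives

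$$
\mathbb E_\rho W_{t,1}=\langle x_t,c_t\rangle+2H\sum_{h,s}x_{t,h}(s)\,\mathrm{TV}\big(\pi_{t,h}(\cdot\mid s),\pi_{t-1,h}(\cdot\mid s)\big).
$$

Couple the two policies maximally until their first disagreement. The sum bounds the probability of a disagreement, so (1) shows that the last term is at least $\|x_t-x_{t-1}\|$. Hence $\operatorname{Cost}_\lambda(x)\le\sum_t\mathbb E_\rho W_{t,1}$. Apply Lemmas 1 and 2 with $\beta^H\le e$ and $\Phi=8H^2\ln(A+1)$. ∎

**Remark 1 (Deterministic policies).** The same bound holds in expectation for a randomized tracker that outputs vertices. Keep an action with law $\pi_{t,h}(\cdot\mid s)$ at every $(h,s)$, independently across these pairs and maximally coupled across rounds. The mass reaching $(h,s)$ depends only on earlier layers. The displayed expression therefore also bounds this tracker's expected cost.

## 5 Saving a horizon factor with a soft backup

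The motion tracker pays separately for policy changes at every layer. A soft backup makes these changes the increments of a martingale, so that they partly cancel.

The *soft tracker* stores a strictly positive Markov policy $\pi$, initially uniform, and starts at $x_0=q^\pi$. On receiving $c=c_t$, it works backward from $V_{H+1}=0$:

$$
Q_h(s,a)=\min\Big\{1,\frac{c_h(s,a)}H+P_hV_{h+1}(s,a)\Big\},\qquad
V_h(s)=-\ln\sum_a\pi_h(a\mid s)e^{-Q_h(s,a)}.
$$

Both quantities lie in $[0,1]$. At each $(h,s)$ it forms

$$
\pi^+(a)=\pi(a)e^{V-Q(a)},\qquad
\pi'(a)=\Big(1-\frac V{4H}\Big)\pi^+(a)+\frac V{4HA}.
$$

Call an action *saturated* if $Q_h(s,a)=1$. Consider the policy that follows $\pi'$ until it first draws a saturated action, and replaces that action and all later ones by zero-cost actions. The tracker outputs this policy's occupancy as $x_t$ and stores $\pi'$ for the next round. It does not need to know $T$.

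**Theorem 3 (Motion and regret over $T$ rounds).** For a sequence $u$ in $\mathcal Q$, let

$$
B(u)=\lambda\sum_tg_t(u_t)+H\ln(1+8AH)\,(\operatorname{len}(u)+H).
$$

For every $u$, the soft tracker satisfies

$$
\operatorname{Cost}_\lambda(x)\le60\ln(eT)\,B(u),\qquad \operatorname{DReg}_T\le16\,B(u).
$$

Appendix A gives the proof. With $\lambda=\infty$, the learner plays on the previous optimal face in every round after the first, and

$$
\operatorname{DReg}_T\le16H\ln(1+8AH)\,(\Lambda+H).
$$

This bounds the face-crossing price and the selection error together, without predicting any loss.

## 6 Why both horizon factors are necessary

**Theorem 4 (Lower bounds at zero crossing price).** There is an absolute constant $c_0>0$ with the following property. Let $A\ge2$ and $1\le k\le H/4$ be integers. There are a time-homogeneous MDP with at most $4kH^2A$ states and a number $L\ge1$ such that, for every integer $M\ge1$, some random loss sequence satisfies:

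1. It has at most $M(AH)^{4k}$ rounds, and $\Gamma_t^{\rm cross}=0$ for all $t\ge2$.
2. Its expected face length is at most $ML$, witnessed by a sequence of deterministic policies.
3. Every tracker has $\mathbb E\operatorname{Cost}_1(x)\ge c_0\,kH\ln A\cdot ML$.

For $k=1$, the sequence also has $\Lambda\le14M$ surely, while every learner has $\mathbb E\operatorname{DReg}\ge MH\ln A/64$.

Appendix B gives the construction. Each of its $k$ levels contains $H^2$ decision states, whose actions leave orthogonal marks on the later state distribution. Changing one decision costs order $H$ per unit of mass. Changing all of them together costs only a constant, because the marks nearly cancel. The adversary tests the decisions one at a time, and each test runs the entire construction one level below.

*Proof of Theorem 1.* Theorems 2 and 3 give the upper bounds. For the lower bound, take

$$
k=\min\Big\{\Big\lfloor\frac H4\Big\rfloor,\Big\lfloor\frac{\ln T}{5\ln(AH)}\Big\rfloor\Big\}\ge1,\qquad M=H.
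$$

The sequence in Theorem 4 has at most $T$ rounds. If $T$ is finite, pad it by repeating its last loss, which adds no face length. We have $\operatorname{Cost}_\lambda\ge\operatorname{Cost}_1$ and $\operatorname{OPT}_\lambda\le\Lambda$. Averaging any guarantee with ratio $R$ therefore gives

$$
c_0\,kH\ln A\cdot HL\le R(HL+H)\le2RHL .
$$

This is the claimed bound. ∎

Letting $M$ grow shows that the $\Omega(H^2\ln A)$ bound survives any additive constant, even one that depends on the MDP.

## 7 Discussion

Face length is determined by the sequence of optimal faces alone. It controls both the regret and the movement of an online learner, independently of the number of states. The two have different worst-case costs. One unit of face length can force regret of order $H$, up to logarithms, and movement of order $H^2\log A$. Both lower bounds occur with zero face-crossing price, so selection alone can account for them.

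**Limitations.** The ratio for unrestricted length is tight up to an absolute constant, which we have not optimized. The finite-length bounds differ by a factor of at most $O(\ln^2(AH)/\ln A)$, and the regret bounds by $O(\ln(AH)/\ln A)$. The quadratic lower bound uses exponentially many rounds, and Theorem 3 shows that a length of $\exp(\Omega(H/\ln H))$ is unavoidable. We do not determine the ratio for MDPs with far fewer than $H^3A$ states. All results assume known, fixed transitions and fully observed losses.

## Appendix A. Proof of Theorem 3

We use the following inequality of Burkholder (1979). If $(M_n)$ is a real martingale and $G=\sum_nw_n(M_n-M_{n-1})$ is a finite sum with predictable $|w_n|\le1$, then

$$
r\Pr(|G|\ge r)\le2\sup_n\mathbb E|M_n|\qquad(r>0). \tag{2}
$$

Let $v_t=\mathbb E_\rho V_1\in[0,1]$ be the soft value in round $t$, and set $v_0=0$. We first bound $\sum_tv_t$, and then charge price, movement and regret to it. We drop the index $t$ within a round.

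### A.1 The sum of soft values

Put $\delta=1/(8AH)$ and $\gamma=1-1/(2H)$. For $V\in[0,1]$, we have $1-V/(4H)\ge e^{-V/(2H)}$ and $1+2V\ge e^V$. Therefore

$$
\pi'(a)+\delta=\Big(1-\frac V{4H}\Big)e^{V-Q(a)}\pi(a)+\delta(1+2V)\ge e^{\gamma V-Q(a)}(\pi(a)+\delta).
$$

Take logarithms and use $Q_h\le c_h/H+P_hV_{h+1}$. This is the hypothesis of Lemma 1 with

$$
W=HV,\qquad\beta=1/\gamma,\qquad\phi=H\ln\frac{1+\delta}{\pi(a)+\delta}\in[0,H\ln(1+8AH)].
$$

Since $\gamma^H\ge1/2$, we obtain

$$
H\sum_tv_t\le2B(u). \tag{3}
$$

### A.2 The price of the output

On a trajectory, let $\tau$ be the first layer with a saturated action, or $\infty$ if there is none. All sums below are restricted to layers $1,\ldots,H$. Define

$$
\bar Q_h(s)=\sum_a\pi_h^+(a\mid s)Q_h(s,a),\qquad
Z=\sum_{h<\tau}\frac{c_h(s_h,a_h)}H+\mathbf 1\{\tau\le H\},
$$

$$
K=\sum_{h\le\tau}\big(V_h(s_h)-\bar Q_h(s_h)\big),\qquad
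G=\sum_{h\le\tau}\big(Q_h(s_h,a_h)-\bar Q_h(s_h)\big).
$$

Each summand of $K$ is the relative entropy of $\pi_h^+(\cdot\mid s_h)$ with respect to $\pi_h(\cdot\mid s_h)$, so it is nonnegative.

Under $\pi^+$, given $s_h$ and $\tau\ge h$, the expected contribution to $Z+K$ from layer $h$ onward is $V_h(s_h)$. This follows by backward induction, since a saturated action contributes $1=Q_h$ and any other action contributes $c_h/H+P_hV_{h+1}=Q_h$ in expectation. In particular,

$$
\mathbb E^{\pi^+}(Z+K)=v,\qquad \mathbb E^{\pi^+}\big[V_h(s_h)\mathbf 1\{\tau\ge h\}\big]\le v. \tag{4}
$$

At every state, $\sum_a\pi'(a)Q(a)\le\bar Q+V/(4H)\le(1+1/(4H))V$. The same backward induction gives $\mathbb E^{\pi'}Z\le(1+1/(4H))^Hv\le2v$. The output policy agrees with $\pi'$ before $\tau$ and pays nothing from $\tau$ onward. Hence

$$
\langle x_t,c_t\rangle\le2Hv_t,\qquad\|x_t-q^{\pi'}\|\le4Hv_t. \tag{5}
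$$

### A.3 Movement

Under $\pi^+$, reveal $s_1,a_1,s_2,a_2,\ldots$ in order, and consider the conditional expectations of $Z+K$. They form a nonnegative martingale of mean $v$. When an action $a_h$ with $h\le\tau$ is revealed, the increment is $Q_h(s_h,a_h)-\bar Q_h(s_h)$. All increments after $a_\tau$ vanish. Thus $G$ is the transform that keeps the action increments and discards the state increments. By (2),

$$
\mathbb E^{\pi^+}\min\{1,|G|\}\le2\int_0^1\min\{1,v/r\}\,dr=2v\ln(e/v),
$$

where the right side is zero if $v=0$.

Let $J=\ln(d\mathbb P^{\pi^+}/d\mathbb P^\pi)=\sum_h(V_h(s_h)-Q_h(s_h,a_h))$. On $\{\tau=\infty\}$, it equals $K-G$. Consequently,

$$
\begin{aligned}
\mathrm{TV}(\mathbb P^\pi,\mathbb P^{\pi^+})&=\mathbb E^{\pi^+}(1-e^{-J})_+\\
&\le\mathbb E^{\pi^+}\big[\mathbf 1\{\tau\le H\}+K+\min\{1,|G|\}\big]\le v+2v\ln(e/v).
\end{aligned}
$$

The policy $\pi'$ follows $\pi^+$ unless a coin of probability $V_h(s_h)/(4H)$ calls for a uniform action. Toss these coins along a trajectory of $\pi^+$. By (4), the probability that any coin calls for a change is at most $\mathbb P^{\pi^+}(\tau\le H)+v/4\le2v$. Combining the two bounds with (1),

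$$
\|q^{\pi'}-q^\pi\|\le10Hv\ln(e/v). \tag{6}
$$

Inequalities (5) and (6) give $\operatorname{Cost}_\lambda(x)\le20H\sum_tv_t\ln(e/v_t)$. Also $v\ln(e/v)\le v\ln(eT)+1/T$. Using (3) and $B(u)\ge H$,

$$
\operatorname{Cost}_\lambda(x)\le40B(u)\ln(eT)+20H\le60B(u)\ln(eT).
$$

### A.4 Regret

We next bound the price of the stored policy $\pi$ before its update. Let $\zeta=\min\{1,Z\}$. This depends only on the trajectory stopped at $a_\tau$, whose log likelihood ratio is $K-G$. Since $\mathbb E^{\pi^+}G=0$, Jensen's inequality and (4) give

$$
\mathbb E^\pi e^{-\zeta}=\mathbb E^{\pi^+}e^{-\zeta-K+G}\ge e^{-v}\ge1-v.
$$

As $e^{-\zeta}\le1-\zeta/2$, it follows that $\mathbb E^\pi\zeta\le2v$.

Let $\sigma$ be the first layer at which the action is saturated or the accumulated cost $\sum_{h'\le h}c_{h'}(s_{h'},a_{h'})$ reaches $H$. Set $\sigma=\infty$ if there is none. Because $\lambda\ge1$, the advantages before $\sigma$ sum to at most $H\zeta$. If $\sigma\le H$, then $\zeta=1$. Given the trajectory through $a_\sigma$, the expected sum of advantages from $\sigma$ onward is the remaining expected loss minus $V^*_{t,\sigma}(s_\sigma)$, which is at most $H$. Hence

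$$
g_t(q^\pi)\le2H\,\mathbb E^\pi\zeta\le4Hv_t.
$$

By (5) in the previous round, $\|x_{t-1}-q^\pi\|\le4Hv_{t-1}$. Thus $g_t(x_{t-1})\le4H(v_t+v_{t-1})$. Summing and applying (3) gives $\operatorname{DReg}_T\le16B(u)$. ∎

## Appendix B. Construction for Theorem 4

Set

$$
d=H^2,\qquad D=H/4,\qquad b=\lceil(\ln A)/2\rceil,\qquad r_i=2+i/108.
$$

Let $\mu_1=2b$ and $\varepsilon_1=0$. For $i\ge2$, let

$$
n_i=\lceil r_{i-1}\rceil,\qquad\mu_i=bn_i^2,\qquad\varepsilon_i=1/\mu_{i-1}.
$$

Then $b\le2\ln A$ and every $\varepsilon_i\le1/2$.

### B.1 Two facts about uniform draws

**Lemma 3 (Undrawn and least-drawn actions).** Draw actions independently and uniformly from $[A]$.

1. Stop after $A\mu_1$ draws, or earlier if only one action remains undrawn. The expected number of draws is at least $A\mu_1/16$.
2. Let $n\ge2$ be an integer and $\mu=bn^2$. After $A\mu$ draws, the least-drawn action has expected count at most $\mu(1-1/(36n))$.

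*Proof.* For the first claim, let $X$ be the time needed to see $A-1$ distinct actions. It is a sum of independent geometric variables, so $\mathbb EX^2\le2m^2$, where

$$
m=\mathbb EX=A\sum_{j=2}^A\frac1j\in\big[\tfrac12A\ln A,\ A\ln A\big].
$$

Since $A\mu_1\ge m$, we have $\min\{X,A\mu_1\}\ge X-X^2/(4m)$. The expectation is therefore at least $m/2\ge A\ln A/4\ge A\mu_1/16$.

For the second claim, put $\theta=1/n$. Let $\mathbb P_a$ draw action $a$ with probability $(1-\theta)/A$ and each other action with probability $(1+\theta/(A-1))/A$. Let $\mathcal L$ be the likelihood ratio of $A^{-1}\sum_a\mathbb P_a$ to the uniform law, over all $A\mu$ draws.

For one uniform draw, the product of the likelihood ratios for $a$ and $a'$ has mean $1+\theta^2/(A-1)$ if $a=a'$. Otherwise its mean is $1-\theta^2/(A-1)^2$. Hence

$$
\mathbb E\mathcal L^2\le1+\frac1A\exp\Big(\frac{A\mu\theta^2}{A-1}\Big)\le1+\frac{e^{2b}}A\le1+e^2<9.
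$$

Let $E$ be the event that some count is at most $\mu(1-\theta)=bn(n-1)$. A binomial variable with integer mean has that mean as a median (Kaas and Buhrman, 1980), so $\mathbb P_a(E)\ge1/2$ for every $a$. Cauchy–Schwarz gives $\Pr(E)\ge1/36$ under uniform draws. The least count never exceeds $\mu$, which proves the claim. ∎

### B.2 The MDP

Choose a power of two $N$ with $dA<N\le2dA$. For $(j,a)\in[d]\times[A]$, let $\chi_{j,a}:[N]\to\{-1,1\}$ be distinct nonconstant rows of the Walsh–Hadamard matrix. They have mean zero and are orthonormal under the uniform law.

Each level $i\in[k]$ has $d$ *controls* and a *tail* of $N$ absorbing states. Let $U_i$ be uniform on tail $i$, and define $\nu_1=U_1$ and $\nu_i=(1-\varepsilon_i)U_i+\varepsilon_i\nu_{i-1}$. The remaining states are *gates*. The transitions are as follows.

- At a gate into level $i$, one action *opens* the gate and leads to a uniform control of level $i$. Every other action *closes* it and leads to a state drawn from $\nu_i$.
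- Action $a$ at control $j$ of level $i$ is the *pair* $\omega=(i,j,a)$. With probability $1-\varepsilon_i$, it enters tail $i$ with law $(1+\chi_{j,a})/N$. Otherwise it enters its own gate into level $i-1$. Pairs of level 1 have no gate.

The initial state is a gate into level $k$. All gates into a level lead to the same controls, so there are at most $1+k(d+dA+N)\le4kH^2A$ states. Every gate and control is reachable at only one layer. On the last $H-2k\ge H/2$ layers, all mass lies in the tails.

Write $x(\omega)$ for the occupancy of a pair. On each of those last layers, the inner product of $\chi_{j,a}$ with the state masses of tail $i$ is exactly $(1-\varepsilon_i)x(i,j,a)$. Consequently, for any set $\Omega$ containing at most one pair per level,

$$
\|x-x'\|\ge D\sum_{\omega\in\Omega}|x(\omega)-x'(\omega)|\qquad(x,x'\in\mathcal Q). \tag{7}
$$

Coordinated changes are cheaper. Fix one closing action and one action for use in the tails. Place unit mass at a gate $w$ into level $i$, and choose $\alpha\in[A]^d$. Compare two behaviors. The first opens $w$, plays $\alpha_j$ at control $j$, and closes the next gate. The second closes $w$. Let $\Delta_{w,\alpha}$ be the first occupancy minus the second.

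The first three layers contribute at most six to its norm. On every later layer, the state laws differ only in tail $i$, by $(1-\varepsilon_i)(Nd)^{-1}\sum_j\chi_{j,\alpha_j}$. By orthonormality, this has $\ell_1$ norm at most $d^{-1/2}=1/H$. Therefore

$$
\|\Delta_{w,\alpha}\|\le7. \tag{8}
$$

### B.3 The loss sequence

A *phase of level $i$* runs through a specified gate into level $i$. That gate is *required* throughout the phase. The phase begins with one *idle* round and then visits controls $j=1,\ldots,d$ in order. At each control it draws actions independently and uniformly. A draw of $a$ *activates* the pair $(i,j,a)$, and the next draw occurs when that activation ends.

- At level 1, an activation is one round that *tests* the pair. Draws at a control stop as in Lemma 3(1).
- At level $i\ge2$, an activation is a fresh phase of level $i-1$ through the pair's gate. There are exactly $A\mu_i$ draws at each control.

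The full sequence consists of $M$ independent phases through the initial gate. In any round, each level has at most one active pair.

Every loss entry is $1/2$, with two exceptions. Closing a required gate has loss one. In a round testing $(1,j,a)$, state $z$ of tail 1 has loss $(1+\chi_{j,a}(z))/2$ on the last $H-2k$ layers. Write $\operatorname{cl}_w(x)$ for the mass that closes gate $w$. The optimal loss is $H/2$, and

$$
g_t(x)=\frac12\sum_{w\text{ required}}\operatorname{cl}_w(x)+\frac{H-2k}2\,x(1,j,a), \tag{9}
$$

where the last term is absent in idle rounds.

Two consecutive rounds never test all actions of one control, because of the stopping rule and the idle rounds. Opening every gate and avoiding the tested pairs is thus optimal in both. Hence every crossing price is zero.

If $T_i$ bounds the length of a phase of level $i$, we may take $T_0=1$ and $T_i=1+dA\mu_iT_{i-1}$. Since $\mu_i\le AH^2$, we get $T_i\le2A^2H^4T_{i-1}\le(AH)^4T_{i-1}$. This proves part 1 of Theorem 4.

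### B.4 The offline path

The offline policy opens exactly the required gates. At the start of a phase, it chooses an action for each control of that level and keeps these actions until the phase ends. At level 1 it chooses an action that will not be drawn. At higher levels it chooses a least-drawn action, breaking ties by index. By (9), this deterministic policy is optimal in every round.

Let $u^0$ be the occupancy that closes the initial gate. Opening the required gates from the top down shows that the offline occupancy is

$$
u^0+\sum_{\text{running phases}}m_w\Delta_{w,\alpha}.
$$

Here $w$ is the phase's gate, $\alpha$ is its chosen action profile, and $m_w$ is the offline mass reaching $w$. That mass is constant during the phase. By (8), adding the term at the start and removing it at the end costs at most $14m_w$.

Define $o_i$ so that $\mu_io_i$ is the expected sum of these bounds over a phase of level $i$ and all its nested phases, per unit mass at its gate. Then $o_1=14/\mu_1=7/b$.

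For $i\ge2$, an activation carries offline mass only if it draws the chosen action. In that case its gate receives mass $\varepsilon_i/d=1/(d\mu_{i-1})$. Draws inside nested phases are independent of the draws at level $i$. Summing over the $d$ controls and using Lemma 3(2),

$$
o_i\le\frac{14}{bn_i^2}+\Big(1-\frac1{36n_i}\Big)o_{i-1}.
$$

We claim that $o_i\le C_0/(br_i)$ with $C_0=1512$. This holds for $i=1$. For the induction step, write $r=r_{i-1}\ge2$, so that $r\le n_i\le3r/2$. Then

$$
o_i\le\frac{C_0}{br}\Big(1-\frac1{54r}+\frac{14}{C_0r}\Big)
=\frac{C_0}{br}\Big(1-\frac1{108r}\Big)\le\frac{C_0}{b(r+1/108)}.
$$

Set $L=C_0\mu_k/(br_k)$, which is at least one. We have proved $\mathbb E\Lambda\le ML$, which is part 2. For $k=1$, the same argument gives $\Lambda\le14M$ surely.

### B.5 The online path

Fix the tracker's random bits. Define *charges* recursively.

- A phase through $w$ is charged $\frac12\sum_t\operatorname{cl}_w(x_t)$ over its rounds, plus the charges of its activations.
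- An activation of $\omega$ is charged $D\sum_t|x_t(\omega)-x_{t-1}(\omega)|$ over its rounds. At level 1 it is also charged $Dx_t(\omega)$ for its single round. At higher levels it is also charged for its nested phase.

By (7) and (9), $\operatorname{Cost}_1(x)$ is at least the sum of the charges of the $M$ top phases.

Put $\kappa_1=1$ and $\kappa_i=1/16$ for $i\ge2$. In the next lemma, expectations are conditional on all draws made up to the start of the activation or phase.

**Lemma 4 (Leaving an activation does not avoid its cost).** For every level $i$:

**(a)** An activation of a level-$i$ pair $\omega$ that begins just after round $t_0$ has expected charge at least $\kappa_iD\,x_{t_0}(\omega)$.

**(b)** Consider a phase of level $i$ through $w$, and a number $y_0\ge0$ determined at its start. Let $y$ be the minimum of $y_0$ and the tracker's masses at $w$ during the phase. The expected charge is at least

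$$
D\mu_i\big(y_0/16-\mathbb E[y_0-y]\big).
$$

*Proof.* At level 1, (a) is the triangle inequality. We show that (a) implies (b) at the same level, and that (b) implies (a) at the next.

Assume (a) at level $i$. Consider a draw at control $j$, made just after round $t$. Because the phase begins with an idle round, $t$ belongs to the phase. Different draws have different such rounds. If $m_t$ is the tracker's mass at $w$, then its mass at control $j$ is at least $(m_t-\operatorname{cl}_w(x_t))/d$.

The draw is uniform given the past. By (a), its activation has conditional expected charge at least

$$
\frac{\kappa_iD}{dA}\big(m_t-\operatorname{cl}_w(x_t)\big).
$$

Since $D/(dA)\le1/2$, the phase's charge for closing $w$ covers the subtracted terms. If $n$ is the number of level-$i$ draws in the phase, its expected charge is therefore at least $\kappa_iD\,\mathbb E[ny]/(dA)$.

We always have $n\le dA\mu_i$, so

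$$
ny\ge ny_0-dA\mu_i(y_0-y).
$$

Moreover, $\kappa_i\mathbb En\ge dA\mu_i/16$. This follows from Lemma 3(1) when $i=1$, and from $n=dA\mu_i$ otherwise. Together with $\kappa_i\le1$, these inequalities prove (b).

Now consider an activation of a pair $\omega$ at level $i+1$. Its gate has mass $x_t(\omega)/\mu_i$ in every round. Apply (b) to its nested phase with $y_0=x_{t_0}(\omega)/\mu_i$. The activation's own movement charge is at least $D\mu_i(y_0-y)$, which cancels the negative term in (b). The remaining expected charge is at least $Dx_{t_0}(\omega)/16$. This proves (a) at level $i+1$. ∎

The initial gate always has mass one. Applying Lemma 4(b) with $y_0=y=1$ gives

$$
\mathbb E\operatorname{Cost}_1(x)\ge\frac{MD\mu_k}{16}=\frac{Hbr_k}{64C_0}\,ML .
$$

Since $b\ge(\ln A)/2$ and $r_k\ge k/108$, part 3 follows.

Finally, let $k=1$ and consider any learner. It chooses its occupancy $x$ before seeing the current loss. By (9), its conditional expected regret in a test round is at least

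$$
\frac12\operatorname{cl}_w(x)+\frac D{dA}\big(1-\operatorname{cl}_w(x)\big)\ge\frac D{dA},
$$

where $w$ is the initial gate. Lemma 3(1) gives at least $MdA\mu_1/16$ test rounds in expectation. Hence $\mathbb E\operatorname{DReg}\ge MD\mu_1/16\ge MH\ln A/64$. This completes the proof of Theorem 4. ∎
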